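\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Semigroup Decay and Critical Admissibility]{Decay of Operator Semigroups and Infinite-time Admissibility at the Critical Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be the boundedly invertible generator of a bounded $C_0$-semigroup $(T(t))_{t\geq 0}$. On a Hilbert space, the estimate $\|T(t)A^{-1}\|=O(t^{-1/\alpha})$ is known to be equivalent to the $p$-Weiss condition on $(-A)^{-\alpha/p}$. We show that for $2\leq p<\infty$ it is equivalent to the $L^p$-infinite-time admissibility of this operator. For $1\leq p<2$, admissibility is characterized by a strictly stronger integral condition on the resolvent. The equivalence of decay and admissibility extends to Banach spaces of martingale cotype $p$, and it holds for all such semigroups on $L^p(0,1;X)$ only if $X$ has martingale cotype $p$. This answers a question of Wakaiki. We also treat non-polynomial rates and find the optimal logarithmic exponent in a sufficient condition for $L^2$-infinite-time admissibility on Hilbert spaces.
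\end{abstract}

\maketitle

\section{Introduction}

Let $A$ generate a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on a Banach space $X$, and suppose that $0\in\varrho(A)$. The classical solutions of the abstract Cauchy problem
\[
\dot u(t)=Au(t),\quad t\geq 0;\qquad u(0)=x
\]
are the orbits starting in the range of $A^{-1}$, so their worst-case behavior is measured by $\|T(t)A^{-1}\|$. For a given $\alpha>0$, this paper asks what the estimate
\begin{equation}\label{eq:decay}
\|T(t)A^{-1}\|=O(t^{-1/\alpha})\qquad\text{as } t\to\infty
\end{equation}
says about the integrability of single orbits.

Following \cite{BEPS,BD}, Borichev and Tomilov \cite{BT} proved that on a Hilbert space \eqref{eq:decay} holds if and only if $i\mathbb R\subset\varrho(A)$ and $\|R(i\eta,A)\|=O(|\eta|^\alpha)$ as $|\eta|\to\infty$. They also showed that every classical solution is then $o(t^{-1/\alpha})$. Resolvent bounds of positive increase were treated in \cite{RSS}, and weighted $L^p$-rates were derived in \cite{BBT} under additional integrability hypotheses. Wakaiki \cite{W} connected \eqref{eq:decay} with the following two notions from systems theory.

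\begin{definition}
Let $1\leq p<\infty$, and let $C\in\mathcal L(D(A),Y)$ for a Banach space $Y$.
\begin{itemize}
\item We say that $C$ \emph{satisfies the $p$-Weiss condition for $A$} if
\[
\sup_{\lambda\in\mathbb C_+}(\re\lambda)^{1-1/p}\|CR(\lambda,A)\|<\infty .
\]
\item We call $C$ \emph{$L^p$-infinite-time admissible for $A$} if, for some $K>0$,
\[
\int_0^\infty\|CT(t)x\|^p\,dt\leq K\|x\|^p,\qquad x\in D(A).
\]
\end{itemize}
\end{definition}

Admissibility implies the Weiss condition \cite{Weiss}, and the converse is false even for $p=2$ on Hilbert spaces \cite{JZ}. It can fail for a fractional power of the generator itself. For a bounded analytic semigroup on a Hilbert space, $(-A)^{1/2}$ always satisfies the $2$-Weiss condition but need not be admissible \cite{LM}.

The main theorem of \cite{W} states that on a Hilbert space \eqref{eq:decay} is equivalent to the $p$-Weiss condition on $(-A)^{-\alpha/p}$. For admissibility, the results of \cite{W} leave a gap. The $L^p$-infinite-time admissibility of $(-A)^{-\alpha/p}$ implies \eqref{eq:decay}, while \eqref{eq:decay} was shown to imply only that of $(-A)^{-\alpha/p-\varepsilon}$ for $\varepsilon>0$. The case $\varepsilon=0$ was settled in \cite[Theorem~3.8]{W} for multiplication semigroups on $L^q$-spaces with $q\leq p$, and was posed as an open question in general. Paunonen, Seifert, and Vanspranghe \cite{PSV} derived polynomial stability from the integrability of orbits in a fractional domain and from a Lyapunov-type condition. The discrete problem was studied in \cite{Wd}, where the passage from decay to summability at the critical exponent is again made for multiplication operators. The integral resolvent characterization in \cite[Proposition~3.1.a)]{Wc} involves $(-A)^{-\alpha\gamma}$ with $0<\gamma<1/2$ and thus stops just short of the critical exponent for $p=2$.

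We answer this question, always assuming that the semigroup is bounded and $0\in\varrho(A)$. On a Hilbert space and for $2\leq p<\infty$, we prove that \eqref{eq:decay} is equivalent to the $L^p$-infinite-time admissibility of $(-A)^{-\alpha/p}$. The Weiss condition in the main theorem of \cite{W} can therefore be upgraded to admissibility. For $1\leq p<2$ this is false, and we show that admissibility holds exactly when $i\mathbb R\subset\varrho(A)$ and
\[
\int_1^\infty\Big(s^{-\alpha}\sup_{|\eta|\leq s}\|R(i\eta,A)\|\Big)^{2/(2-p)}\,\frac{ds}{s}<\infty .
\]
As consequences, we characterize \eqref{eq:decay} on Hilbert spaces by a Lyapunov equation and replace the $o$-estimate of \cite{BT} by an optimal square summability property.

On Banach spaces the answer depends on the geometry. Decay and admissibility are equivalent if $X$ has martingale cotype at most $p$. Conversely, if they are equivalent for all bounded semigroups with invertible generator on $L^p(0,1;X)$, then $X$ has martingale cotype $p$. On $L^q(0,1)$ with $1\leq q<\infty$, the equivalence holds for all such semigroups precisely when $q>1$ and $p\geq\max\{2,q\}$.

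For contraction semigroups on Hilbert spaces, the positive result can be deduced from the description of fractional domains as real interpolation spaces. That description depends on square function estimates, which bounded semigroups need not satisfy; see \cite{AMN,Haase}. Our main observation is that the estimate we need always holds for $T(1)x$ in place of $x$. It comes from the dyadic martingale generated by the orbit on $(0,1)$. Two earlier ideas are close to this one. A time delay restores boundedness of the half-plane functional calculus on Hilbert spaces \cite{Z12,HR}. Uniform convexity yields Littlewood--Paley inequalities for diffusion semigroups \cite{MTX} and sharp Jackson inequalities for contraction semigroups \cite{DP}.

Section~\ref{sec:pre} collects the known results that we use. Section~\ref{sec:poly} contains the theorems on polynomial decay, and Section~\ref{sec:nonpoly} covers rates with logarithmic factors. In Section~\ref{sec:suff}, we extend the sufficient condition for $L^2$-infinite-time admissibility in \cite[Theorem~5.3]{W} to its endpoint and show that the endpoint is optimal.

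\subsection*{Notation}
All Banach spaces are complex and nonzero. We write $\mathbb C_+$ for the open right half-plane, $\mathbb N_0\coloneqq\mathbb N\cup\{0\}$, and $\mathbb T\coloneqq\mathbb R/2\pi\mathbb Z$, the latter with normalized measure. The symbols $\mathcal L(X,Y)$, $\mathcal L(X)$, $\varrho(A)$, and $R(\lambda,A)=(\lambda I-A)^{-1}$ have their usual meaning, and $D(A)$ carries the graph norm. By $a\lesssim b$ we mean $a\leq Kb$ with a constant $K$ independent of the running vectors, times, and indices.

\section{Preliminaries}\label{sec:pre}

\subsection{Fractional powers and decay rates}
Let $A$ generate a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on a Banach space $X$, with $0\in\varrho(A)$. In the whole paper we put
\[
c\coloneqq\sup_{t\geq0}\|T(t)\|,\qquad N_\delta(t)\coloneqq\|T(t)(-A)^{-\delta}\|\quad(\delta>0).
\]
The function $N_\delta$ is bounded and lower semicontinuous. For $0\leq s\leq t$ and $x\in X$,
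\begin{equation}\label{eq:mono}
\|T(t)x\|\leq c\|T(s)x\|,\qquad N_\delta(t)\leq cN_\delta(s).
\end{equation}
Since $(-A)^{-\delta}$ is bounded, Fatou's lemma extends an admissibility estimate for it from $D(A)$ to $X$.

For $0<\delta<\gamma$, the moment inequality \cite[Proposition~6.6.4]{Haase} gives
\begin{equation}\label{eq:moment}
\|(-A)^{\pm\delta}x\|\lesssim\|x\|^{1-\delta/\gamma}\,\|(-A)^{\pm\gamma}x\|^{\delta/\gamma},\qquad x\in D((-A)^{\pm\gamma}).
\end{equation}
The next lemma is a pointwise form of \cite[Proposition~3.1]{BEPS}.

\begin{lemma}\label{lem:change}
For all $\delta,\gamma>0$, there is $m\in\mathbb N$ such that $N_\delta(mt)^{1/\delta}\lesssim N_\gamma(t)^{1/\gamma}$ for $t\geq0$.
\end{lemma}
\begin{proof}
If $m\gamma>\delta$, then \eqref{eq:moment} yields $N_\delta(mt)\lesssim N_{m\gamma}(mt)^{\delta/(m\gamma)}$, and the semigroup law yields $N_{m\gamma}(mt)\leq N_\gamma(t)^m$.
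\end{proof}

In particular, \eqref{eq:decay} is equivalent to $N_{\alpha/p}(t)=O(t^{-1/p})$. We also recall that $N_1(t)\to0$ implies $i\mathbb R\subset\varrho(A)$; see \cite[Theorem~1.1]{BD}. On Hilbert spaces we use the following facts. Parts a) and b) are Theorem~3.1 and Proposition~3.5 of \cite{W}, and part c) is a special case of \cite[Theorem~3.2]{RSS}.

\begin{theorem}\label{thm:known}
Assume in addition that $X$ is a Hilbert space.
\begin{enumerate}[\upshape a)]
\item For $\alpha>0$ and $1\leq p<\infty$, the estimate \eqref{eq:decay} holds if and only if $(-A)^{-\alpha/p}$ satisfies the $p$-Weiss condition for $A$.
\item If $\delta>0$ and $F(\xi)\coloneqq\sup_{\eta\in\mathbb R}\|(-A)^{-\delta}R(\xi+i\eta,A)\|$, then $N_\delta(t)\lesssim F(1/t)/t$ for $t>0$.
\item Let $i\mathbb R\subset\varrho(A)$, and let $L\colon[0,\infty)\to(0,\infty)$ be continuous and non-decreasing with $\|R(i\eta,A)\|\leq L(|\eta|)$ for $\eta\in\mathbb R$. If $L(\lambda s)\geq\lambda^{\beta}L(s)$ for some $\beta>0$ and all $\lambda,s\geq1$, then $N_1(t)=O(1/L^{-1}(t))$ as $t\to\infty$.
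\end{enumerate}
\end{theorem}

\subsection{Martingale cotype}
Let $\mathbb E_k$ be the averaging operator over the dyadic subintervals of $(0,1)$ of length $2^{-k}$. A Banach space $X$ has \emph{martingale cotype} $q\in[1,\infty)$ if
\begin{equation}\label{eq:cotype}
\sum_{k=1}^\infty\|\mathbb E_kf-\mathbb E_{k-1}f\|_{L^q(0,1;X)}^q\lesssim\|f\|_{L^q(0,1;X)}^q,\qquad f\in L^q(0,1;X).
\end{equation}
This forces $q\geq2$. Hilbert spaces have martingale cotype $2$ by orthogonality. Pisier \cite{P} proved that \eqref{eq:cotype} holds if and only if $X$ has an equivalent norm whose modulus of convexity is of power type $q$. In particular, $L^q$-spaces with $1<q<\infty$ have martingale cotype $\max\{2,q\}$.

\subsection{The plank theorem}
Ball \cite{Ball} proved the following. Given finitely many unit vectors $e_k$ in a complex Hilbert space and numbers $a_k\geq0$ with $\sum_k a_k^2\leq1$, there is a vector $x$ with $\|x\|\leq1$ and $|\langle x,e_k\rangle|\geq a_k$ for all $k$. Weak compactness extends this to infinite sequences. As in \cite{MV}, one obtains a statement about operators.

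\begin{lemma}\label{lem:plank}
Let $(B_k)$ be a sequence of bounded operators on a Hilbert space, and let $a_k\geq0$ with $\sum_ka_k^2\leq1$. Then some $x$ with $\|x\|\leq1$ satisfies $\|B_kx\|\geq a_k\|B_k\|/2$ for all $k$.
\end{lemma}
\begin{proof}
Discard the indices with $B_k=0$. Choose unit vectors $y_k$ with $\|B_k^*y_k\|\geq\|B_k\|/2$, and take $e_k\coloneqq B_k^*y_k/\|B_k^*y_k\|$.
\end{proof}

\section{Polynomial decay and admissibility}\label{sec:poly}

\subsection{Semigroups on Hilbert spaces}
We begin with the main result. The equivalence of (i) and (ii) is that of \cite{W}. The new assertions are that these statements imply (iii) and (iv).

\begin{theorem}\label{thm:main}
Suppose that $A$ generates a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on a Hilbert space $X$ and that $0\in\varrho(A)$. Given $\alpha>0$ and $1\leq p<\infty$, the following are equivalent:
\begin{enumerate}[\upshape (i)]
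\item $\|T(t)A^{-1}\|=O(t^{-1/\alpha})$ as $t\to\infty$.
\item The $p$-Weiss condition for $A$ is satisfied by $(-A)^{-\alpha/p}$.
\item There is $K>0$ such that
\[
\int_0^\infty\big(t^{1/p}\|(-A)^{-\alpha/p}T(t)x\|\big)^2\,\frac{dt}{t}\leq K\|x\|^2,\qquad x\in X.
\]
\end{enumerate}
If $p\geq2$, then they are also equivalent to:
\begin{enumerate}[\upshape (i)]
\setcounter{enumi}{3}
\item The operator $(-A)^{-\alpha/p}$ is $L^p$-infinite-time admissible for $A$.
\end{enumerate}
\end{theorem}

In the remaining range of $p$, suprema have to be replaced by integrals. When $i\mathbb R\subset\varrho(A)$, we write $M(s)\coloneqq\sup_{|\eta|\leq s}\|R(i\eta,A)\|$.

\begin{theorem}\label{thm:small}
Suppose that $A$ generates a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on a Hilbert space $X$ and that $0\in\varrho(A)$. Let $\alpha>0$, $1\leq p<2$, and $r\coloneqq2/(2-p)$. Then the following are equivalent:
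\begin{enumerate}[\upshape (i)]
\item $\displaystyle\int_1^\infty\big(t^{1/\alpha}\|T(t)A^{-1}\|\big)^{\alpha r}\,\frac{dt}{t}<\infty$.
\item $i\mathbb R\subset\varrho(A)$ and $\displaystyle\int_1^\infty\Big(\frac{M(s)}{s^\alpha}\Big)^r\,\frac{ds}{s}<\infty$.
\item The operator $(-A)^{-\alpha/p}$ is $L^p$-infinite-time admissible for $A$.
\end{enumerate}
If $p>1$, then they are also equivalent to:
\begin{enumerate}[\upshape (i)]
\setcounter{enumi}{3}
\item $\displaystyle\int_0^1\Big(\xi^{1-1/p}\sup_{\eta\in\mathbb R}\|(-A)^{-\alpha/p}R(\xi+i\eta,A)\|\Big)^{pr}\,\frac{d\xi}{\xi}<\infty$.
\end{enumerate}
\end{theorem}

We record two consequences ahead of the proofs. The first is a Lyapunov criterion that is both necessary and sufficient.

\begin{corollary}\label{cor:lyap}
In the setting of Theorem~\ref{thm:main}, the estimate \eqref{eq:decay} holds if and only if there is a non-negative self-adjoint $P\in\mathcal L(X)$ with
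\[
\langle PAx,x\rangle+\langle Px,Ax\rangle=-\|(-A)^{-\alpha/2}x\|^2,\qquad x\in D(A).
\]
\end{corollary}

The second determines how close a classical solution can stay to the uniform rate.

\begin{corollary}\label{cor:orbit}
In the setting of Theorem~\ref{thm:main}, assume \eqref{eq:decay}. Then
\begin{equation}\label{eq:orbit}
\sum_{k=0}^\infty\big(2^{k/\alpha}\|T(2^k)x\|\big)^2\lesssim\|Ax\|^2,\qquad x\in D(A).
\end{equation}
If also $\liminf_{t\to\infty}t^{1/\alpha}\|T(t)A^{-1}\|>0$, then for every non-negative $(a_k)\in\ell^2(\mathbb N_0)$ there is $x\in D(A)$ with $2^{k/\alpha}\|T(2^k)x\|\geq a_k$ for all $k$.
\end{corollary}

We now prepare the proofs. In the next four statements, $A$ generates a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on a Banach space $X$, $0\in\varrho(A)$, and $\delta>0$ is fixed. Define
\[
S_kx\coloneqq2^k\int_0^{2^{-k}}T(t)x\,dt\quad(k\geq0),\qquad
\Delta_0\coloneqq I,\qquad\Delta_k\coloneqq S_k-S_{k-1}\quad(k\geq1).
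\]
The first lemma is the substitute for a square function estimate.

\begin{lemma}\label{lem:mart}
If $X$ has martingale cotype $q$, then
\[
\sum_{k=0}^\infty\|\Delta_kT(1)x\|^q\lesssim\|x\|^q,\qquad x\in X.
\]
\end{lemma}
\begin{proof}
Put $f(t)\coloneqq T(t)x$ for $0<t<1$. Let $k\geq1$, and let $J$ be a dyadic interval of length $2^{-k+1}$ with left endpoint $s$. Then $\mathbb E_{k-1}f=T(s)S_{k-1}x$ on $J$, and $\mathbb E_kf=T(s)S_kx$ on the left half of $J$. Since $\mathbb E_kf-\mathbb E_{k-1}f$ has mean zero on $J$, it equals $T(s)\Delta_kx$ on the left half and $-T(s)\Delta_kx$ on the right half. By \eqref{eq:mono},
\[
\|\Delta_kT(1)x\|\leq c\|T(s)\Delta_kx\|=c\|(\mathbb E_kf-\mathbb E_{k-1}f)(t)\|,\qquad t\in J.
\]
The outer inequality therefore holds almost everywhere on $(0,1)$. We take $q$th powers, integrate, sum over $k$, and apply \eqref{eq:cotype} with $\|f\|_{L^q}\leq c\|x\|$. The term $k=0$ is at most $c^q\|x\|^q$.
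\end{proof}

Next we reconstruct a vector from its differences by a formula of Calder\'on type.

\begin{lemma}\label{lem:rep}
There are operators $Q_k\in\mathcal L(X)$, $k\in\mathbb N_0$, with range in $D((-A)^\delta)$ such that
\[
y=\sum_{k=0}^\infty Q_k\Delta_ky\quad(y\in X),\qquad\|(-A)^{\pm\delta}Q_k\|\lesssim2^{\pm k\delta}.
\]
\end{lemma}
\begin{proof}
The operators $S_k$ commute with each other and with $A^{-1}$. They are bounded by $c$ and converge strongly to $I$. From
\[
AS_k=2^k(T(2^{-k})-I),\qquad A^{-1}(S_k-I)x=2^k\int_0^{2^{-k}}\!\!\int_0^tT(s)x\,ds\,dt
\]
we obtain
\begin{equation}\label{eq:S}
\|AS_k\|\lesssim2^k,\qquad\|A^{-1}(I-S_k)\|\lesssim2^{-k}.
\end{equation}
Fix an integer $m>\delta$, and introduce the polynomials
\begin{align*}
g(u)&\coloneqq1-(1-u^{m+1})^{m+1},\\
h(u,v)&\coloneqq\sum_{i=0}^m\sum_{j=0}^mu^iv^{m-i}(1-u^{m+1})^j(1-v^{m+1})^{m-j}.
\end{align*}
Then $g(1)=1$ and $g(u)-g(v)=(u-v)h(u,v)$. Set $Q_0\coloneqq g(S_0)$ and $Q_k\coloneqq h(S_k,S_{k-1})$ for $k\geq1$. We have $\sum_{k=0}^nQ_k\Delta_k=g(S_n)$, which converges strongly to $I$.

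For $k\geq1$, each summand of $Q_k$ is a product of a fixed number of uniformly bounded, commuting operators. It contains $m$ factors from $\{S_k,S_{k-1}\}$ and $m$ factors from $\{I-S_k,I-S_{k-1}\}$. Hence $Q_k$ maps into $D(A^m)$, and \eqref{eq:S} gives $\|Q_k\|\lesssim1$ and $\|A^{\pm m}Q_k\|\lesssim2^{\pm km}$. The same holds for $k=0$, because $g(u)$ is divisible by $u^m$ and $A^{-m}$ is bounded. The assertion now follows from \eqref{eq:moment}.
\end{proof}

Together, the lemmas show that a single orbit can be as large as the operator norm only on few scales. No particular rate of decay is assumed here.

\begin{proposition}\label{prop:scales}
Let $X$ have martingale cotype $q$. If $t_k\geq0$ and $\varepsilon_k>0$ satisfy $N_\delta(t_k)\leq\varepsilon_k$ and $\varepsilon_{k+1}\leq\varepsilon_k/\sqrt2$ for $k\in\mathbb N_0$, then
\[
\sum_{k=0}^\infty\bigg(\frac{\|T(2t_k+1)(-A)^{-\delta}x\|}{\varepsilon_k}\bigg)^q\lesssim\|x\|^q,\qquad x\in X.
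\]
\end{proposition}
\begin{proof}
Write $C\coloneqq(-A)^{-\delta}$. Lemma~\ref{lem:rep} gives two estimates for $T(2t_k)CQ_j$, namely
\begin{align*}
\|T(2t_k)CQ_j\|&\leq c\|CQ_j\|\lesssim2^{-j\delta},\\
\|T(2t_k)CQ_j\|&=\|(T(t_k)C)^2(-A)^\delta Q_j\|\lesssim\varepsilon_k^2\,2^{j\delta}.
\end{align*}
Expanding $y=T(1)x$ as in that lemma, we find
\[
\frac{\|T(2t_k+1)Cx\|}{\varepsilon_k}\lesssim\sum_{j=0}^\infty a_{kj}\|\Delta_jT(1)x\|,\qquad
a_{kj}\coloneqq\min\Big\{2^{j\delta}\varepsilon_k,\frac{1}{2^{j\delta}\varepsilon_k}\Big\}.
\]
Comparison with geometric series yields
\[
\sum_ja_{kj}\leq\frac{2}{1-2^{-\delta}},\qquad\sum_ka_{kj}\leq\frac{2}{1-2^{-1/2}}.
\]
By Schur's test, $(a_{kj})$ is bounded on $\ell^q$. Lemma~\ref{lem:mart} completes the proof.
\end{proof}

We pass from sequences to integrals with a general weight, which will also serve in Section~\ref{sec:nonpoly}. Call $w\colon(0,\infty)\to[0,\infty)$ a \emph{doubling weight} if it is integrable on bounded intervals and
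\[
W(t)\coloneqq1+\int_0^tw(s)\,ds
\]
is unbounded and satisfies $W(2t)\lesssim W(t)$ for $t\geq0$.

\begin{proposition}\label{prop:weight}
Let $w$ be a doubling weight, let $1\leq p<\infty$, and consider the property
\begin{equation}\label{eq:weighted}
\int_0^\infty\|T(t)(-A)^{-\delta}x\|^p\,w(t)\,dt\lesssim\|x\|^p,\qquad x\in X.
\end{equation}
\begin{enumerate}[\upshape a)]
\item If $X$ has martingale cotype $q\leq p$, then \eqref{eq:weighted} is equivalent to $N_\delta(t)=O(W(t)^{-1/p})$ as $t\to\infty$.
\item If $X$ is a Hilbert space, $p<2$, and $\kappa\coloneqq2p/(2-p)$, then \eqref{eq:weighted} is equivalent to
\[
\int_0^\infty\big(W(t)^{1/p}N_\delta(t)\big)^\kappa\,\frac{w(t)}{W(t)}\,dt<\infty.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Write $C\coloneqq(-A)^{-\delta}$. Put $\kappa\coloneqq\infty$ in case a) and $q\coloneqq2$ in case b). Let $t_k$ be the least $t\geq0$ with $W(t)=2^{kp}$. Then $0=t_0<t_1<\cdots$ and $t_k\to\infty$. Set $\nu_k\coloneqq2^kN_\delta(t_k)$. By \eqref{eq:mono},
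\[
\frac{\nu_{k+1}}{2c}\leq W(t)^{1/p}N_\delta(t)\leq2c\,\nu_k,\qquad t_k\leq t\leq t_{k+1},
\]
and the integral of $w/W$ over this interval is $p\log2$. In both cases, we therefore have to show that \eqref{eq:weighted} is equivalent to $\nu\in\ell^\kappa$.

Assume that $\nu\in\ell^\kappa$, and define
\[
\mu_k\coloneqq\sum_{j=0}^\infty2^{-|k-j|/2}\nu_j,\qquad\varepsilon_k\coloneqq2^{-k}\mu_k,\qquad s_k\coloneqq2t_k+1.
\]
Young's inequality gives $\mu\in\ell^\kappa$. Moreover, $\mu_k>0$ because $\nu_0=\|C\|>0$, and we have $\nu_k\leq\mu_k$ and $\mu_{k+1}\leq\sqrt2\mu_k$. Hence Proposition~\ref{prop:scales} applies, and $b_k\coloneqq\|T(s_k)Cx\|/\varepsilon_k$ satisfies $\|b\|_{\ell^q}\lesssim\|x\|$. The doubling property and $W\geq1$ imply $W(2t+1)\lesssim W(t)$, so $W(s_{k+1})\lesssim2^{kp}$. Using \eqref{eq:mono}, we obtain
\[
\int_1^\infty\|T(t)Cx\|^pw(t)\,dt\leq c^p\sum_{k=0}^\infty W(s_{k+1})\|T(s_k)Cx\|^p\lesssim\sum_{k=0}^\infty\mu_k^pb_k^p.
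\]
The last sum is at most $\|\mu\|_{\ell^\kappa}^p\|b\|_{\ell^q}^p$. This follows from $\|b\|_{\ell^p}\leq\|b\|_{\ell^q}$ in case a) and from H\"older's inequality in case b). The integral over $(0,1)$ is at most $c^p\|C\|^pW(1)\|x\|^p$. Thus \eqref{eq:weighted} holds.

Conversely, assume \eqref{eq:weighted}. For $k\geq1$, the integral of $w$ over $[t_{k-1},t_k]$ is at least $2^{kp}/2$. By \eqref{eq:mono},
\begin{equation}\label{eq:nec}
\sum_{k=1}^\infty2^{kp}\|T(t_k)Cx\|^p\lesssim\|x\|^p,\qquad x\in X.
\end{equation}
This gives $\nu\in\ell^\infty$ on any Banach space and settles case a). In case b), let $a_k\geq0$ with $\sum_ka_k^2\leq1$. We insert into \eqref{eq:nec} the vector provided by Lemma~\ref{lem:plank} for $B_k=T(t_k)C$. This yields $\sum_{k\geq1}a_k^p\nu_k^p\lesssim1$, uniformly in $(a_k)$. The exponent conjugate to $2/p$ is $\kappa/p$, and so $\nu\in\ell^\kappa$.
\end{proof}

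\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statements (i) and (ii) are equivalent by Theorem~\ref{thm:known}.a). By Lemma~\ref{lem:change}, (i) means that $N_{\alpha/p}(t)=O(t^{-1/p})$. We apply Proposition~\ref{prop:weight}.a) with $\delta=\alpha/p$ and $q=2$. The exponent $2$ and the weight $w(t)=t^{2/p-1}$ give the equivalence with (iii). If $p\geq2$, the exponent $p$ and the weight $w\equiv1$ give the equivalence with (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Proposition~\ref{prop:weight}.b) with $w\equiv1$ and $\kappa=pr$ shows that (iii) is equivalent to
\begin{equation}\label{eq:Nint}
\int_0^\infty t^{r-1}N_{\alpha/p}(t)^{pr}\,dt<\infty.
\end{equation}
By Lemma~\ref{lem:change}, used in both directions, \eqref{eq:Nint} is equivalent to the convergence of $\int_0^\infty t^{r-1}N_1(t)^{\alpha r}\,dt$, which is (i).

(i) $\Rightarrow$ (ii). From (i) and \eqref{eq:mono} we get $N_1(t)\to0$, and hence $i\mathbb R\subset\varrho(A)$. The identity
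\[
R(i\eta,A)x=\int_0^te^{-i\eta u}T(u)x\,du+e^{-i\eta t}T(t)A^{-1}\big(i\eta R(i\eta,A)x-x\big)
\]
gives $M(s)\leq ct+N_1(t)(sM(s)+1)$. If $s\geq1$ and $2sN_1(t)\leq1$, it follows that $M(s)\leq2ct+1$. Put $\tau(s)\coloneqq\max\{M(s)-1,0\}/(2c)$ for $s\geq1$. Then $0\leq t<\tau(s)$ implies $1/s<2N_1(t)$. By Fubini's theorem,
\begin{align*}
\int_1^\infty\frac{\tau(s)^r}{s^{\alpha r+1}}\,ds
&=\int_0^\infty rt^{r-1}\int_{\{s\geq1:\,\tau(s)>t\}}\frac{ds}{s^{\alpha r+1}}\,dt\\
&\leq\frac1\alpha\int_0^\infty t^{r-1}(2N_1(t))^{\alpha r}\,dt<\infty.
\end{align*}
Since $M(s)\leq2c\tau(s)+1$, statement (ii) follows.

(ii) $\Rightarrow$ (i). Define $L(s)\coloneqq M(1)$ for $0\leq s\leq1$ and
\[
L(s)\coloneqq s^{\alpha/2}\max_{1\leq u\leq s}u^{-\alpha/2}M(u),\qquad s\geq1.
\]
This function satisfies the hypotheses of Theorem~\ref{thm:known}.c) with $\beta=\alpha/2$, and it is strictly increasing on $[1,\infty)$. Since $M$ is non-decreasing,
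\[
\Big(\frac{L(s)}{s^\alpha}\Big)^r\lesssim s^{-\alpha r/2}\int_1^{2s}u^{-\alpha r/2}M(u)^r\,\frac{du}{u},\qquad s\geq1.
\]
Integrating with respect to $ds/s$ and changing the order of integration, we see that (ii) remains true with $L$ in place of $M$. Consequently,
\[
\int_{L(1)}^\infty\frac{t^{r-1}}{L^{-1}(t)^{\alpha r}}\,dt
=\alpha r\int_1^\infty\int_{L(1)}^{L(s)}t^{r-1}\,dt\,\frac{ds}{s^{\alpha r+1}}
\leq\alpha\int_1^\infty\frac{L(s)^r}{s^{\alpha r+1}}\,ds<\infty,
\]
and Theorem~\ref{thm:known}.c) yields (i).

Finally, let $p>1$. Put $G(t)\coloneqq t^{1/p}N_{\alpha/p}(t)$, and let $F$ be as in Theorem~\ref{thm:known}.b) with $\delta=\alpha/p$. Condition \eqref{eq:Nint} says that $G\in L^{pr}((0,\infty),dt/t)$. Writing the resolvent as a Laplace transform, we have
\[
\xi^{1-1/p}F(\xi)\leq\int_0^\infty u^{-1/p}e^{-u}G(u/\xi)\,du.
\]
As $u^{-1/p}e^{-u}$ is integrable, Minkowski's inequality shows that \eqref{eq:Nint} implies (iv). The converse follows from the estimate $G(t)\lesssim t^{1/p-1}F(1/t)$ of Theorem~\ref{thm:known}.b) for $t\geq1$ and from $G(t)\lesssim t^{1/p}$ for $t\leq1$.
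\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lyap}]
Let $C\coloneqq(-A)^{-\alpha/2}$. If \eqref{eq:decay} holds, then by Theorem~\ref{thm:main} the formula $\langle Px,y\rangle=\int_0^\infty\langle CT(s)x,CT(s)y\rangle\,ds$ defines a bounded non-negative operator. Differentiating
\[
\langle PT(t)x,T(t)x\rangle=\int_t^\infty\|CT(s)x\|^2\,ds
\]
at $t=0$ for $x\in D(A)$ gives the equation. Conversely, integrating the equation along an orbit gives $\int_0^\infty\|CT(s)x\|^2\,ds\leq\langle Px,x\rangle$, and Theorem~\ref{thm:main} yields \eqref{eq:decay}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orbit}]
Proposition~\ref{prop:weight}.a) with $\delta=1$, $p=q=2$, and $w(t)=t^{2/\alpha-1}$ shows that $\int_0^\infty t^{2/\alpha-1}\|T(t)x\|^2\,dt\lesssim\|Ax\|^2$. Applying \eqref{eq:mono} on each interval $[2^{k-1},2^k]$ gives \eqref{eq:orbit}. Under the additional assumption, \eqref{eq:mono} implies $\inf_k2^{k/\alpha}N_1(2^k)>0$. The last assertion then follows from Lemma~\ref{lem:plank} with $B_k=T(2^k)A^{-1}$, after rescaling.
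\end{proof}

\subsection{Semigroups on Banach spaces}
We next ask on which spaces decay and admissibility coincide.

\begin{definition}
Let $\alpha>0$ and $1\leq p<\infty$. A Banach space has \emph{property $(D_{p,\alpha})$} if, for every bounded $C_0$-semigroup on it whose generator $A$ satisfies $0\in\varrho(A)$, the estimate \eqref{eq:decay} is equivalent to the $L^p$-infinite-time admissibility of $(-A)^{-\alpha/p}$.
\end{definition}

\begin{theorem}\label{thm:banach}
Let $X$ be a Banach space, $\alpha>0$, and $1\leq p<\infty$.
\begin{enumerate}[\upshape a)]
\item If $X$ has martingale cotype $q$ for some $q\leq p$, then $X$ has property $(D_{p,\alpha})$.
\item The space $L^p(0,1;X)$ has property $(D_{p,\alpha})$ if and only if $X$ has martingale cotype $p$.
\item For $1\leq q<\infty$, the space $L^q(0,1)$ has property $(D_{p,\alpha})$ if and only if $q>1$ and $p\geq\max\{2,q\}$.
\end{enumerate}
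\end{theorem}

Part c) shows that the restriction to multiplication semigroups in \cite[Theorem~3.8]{W} can be removed if $q>1$ and $p\geq2$, and cannot be removed otherwise. In part b), one cannot replace $L^p(0,1;X)$ by $X$. Indeed, every $C_0$-semigroup on $\ell^\infty$ has a bounded generator \cite{Lotz}. There \eqref{eq:decay} forces exponential stability, so $\ell^\infty$ has property $(D_{p,\alpha})$ for a trivial reason.

The necessity statements rest on the following proposition. Its proof uses Bourgain's method \cite{Bou} of transferring multiplier inequalities from the circle to martingales.

\begin{proposition}\label{prop:transfer}
Let $1\leq q<\infty$, and assume that $L^q(0,1;X)$ has property $(D_{p,\alpha})$. Let $\zeta_1,\zeta_2,\dots$ be independent symmetric random signs. Then
\begin{equation}\label{eq:WP}
\bigg(\sum_{k=1}^n\|v_k\|_q^p\bigg)^{1/p}\lesssim\bigg\|\sum_{k=1}^n\zeta_kv_k\bigg\|_q
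\end{equation}
for all $n\in\mathbb N$ and all $X$-valued functions $v_k=v_k(\zeta_1,\dots,\zeta_{k-1})$, where $\|\cdot\|_q$ is the Bochner $L^q$-norm.
\end{proposition}
\begin{proof}
The measure space $\mathbb T\times\mathbb T^{\mathbb N}$ is isomorphic to $(0,1)$. Hence
\[
E\coloneqq L^q\big(\mathbb T;L^q(\mathbb T^{\mathbb N};X)\big)
\]
has property $(D_{p,\alpha})$. We denote the first variable by $\theta$ and the remaining ones by $\omega=(\omega_1,\omega_2,\dots)$. Multipliers are taken with respect to $\theta$, with frequency variable $m\in\mathbb Z$.

\emph{Step 1: A polynomially stable semigroup.}
Every sequence in $\ell^2(\mathbb Z)$ is a bounded multiplier on $E$, since its kernel is integrable. For $s>0$, the Fej\'er multiplier $(1-|m|/s)_+$ is an average of translations and has norm at most $1$. If $\phi\in C^2[0,\infty)$ has a limit at infinity and $s\phi''(s)$ is integrable, then
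\[
\phi(|m|)=\phi(\infty)+\int_0^\infty(1-|m|/s)_+\,s\phi''(s)\,ds.
\]
Thus $\phi(|m|)$ is a multiplier of norm at most $|\phi(\infty)|+\int_0^\infty s|\phi''(s)|\,ds$. In particular, $b(m)\coloneqq(1+|m|)^{-\alpha}$ defines an operator $B\in\mathcal L(E)$.

Let $g(v)\coloneqq v^\beta e^{-v}$ with $\beta\geq0$, and let $\phi(s)\coloneqq g(t(1+s)^{-\alpha})$ with $t>0$. The substitution $v=t(1+s)^{-\alpha}$ gives
\[
\int_0^\infty s|\phi''(s)|\,ds\leq\int_0^\infty\big((\alpha+1)|g'(v)|+\alpha v|g''(v)|\big)\,dv<\infty,
\]
and this bound does not depend on $t$. The choice $\beta=0$ shows that $\sup_{t\geq0}\|e^{-tB}\|<\infty$. The choice $\beta=2/\alpha$ shows that the multiplier $(1+|m|)^{-2}e^{-tb(m)}$ has norm $O(t^{-2/\alpha})$.

Define $(T(t)f)(\theta)\coloneqq(e^{-tB}f)(\theta+t)$. This is a bounded $C_0$-semigroup on $E$, and its generator $A=\partial_\theta-B$ has the symbol $a(m)\coloneqq im-b(m)$. Since $1/a\in\ell^2(\mathbb Z)$, we have $0\in\varrho(A)$. Moreover, $1+(1+|m|)^2/a(m)^2=O(1/|m|)$ is square summable, so $(1+|m|)^2/a(m)^2$ is a bounded multiplier. It follows that $N_2(t)=O(t^{-2/\alpha})$, and Lemma~\ref{lem:change} gives \eqref{eq:decay}. By property $(D_{p,\alpha})$ and translation invariance,
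\begin{equation}\label{eq:admE}
\int_0^\infty\|e^{-tB}(-A)^{-\alpha/p}f\|_E^p\,dt\leq K\|f\|_E^p,\qquad f\in E,
\end{equation}
for some $K>0$. On trigonometric polynomials, $e^{-tB}(-A)^{-\alpha/p}$ acts by the symbol
\[
\psi_t(m)\coloneqq e^{-tb(m)}(b(m)-im)^{-\alpha/p}.
\]

\emph{Step 2: Transference.}
Let $\varphi$ be a scalar trigonometric polynomial with $\widehat\varphi(0)=0$. For $1\leq k\leq n$, let $u_k$ be an $X$-valued trigonometric polynomial in $\omega_1,\dots,\omega_{k-1}$. For positive integers $l_1,\dots,l_n$ to be chosen, put
\[
\Phi(\omega)\coloneqq\sum_{k=1}^n\varphi(\omega_k)u_k(\omega),\qquad
f(\theta)(\omega)\coloneqq\Phi(\omega_1+l_1\theta,\dots,\omega_n+l_n\theta).
\]
Translation invariance in $\omega$ gives $\|f\|_E=\|\Phi\|_q$ and
\[
\|e^{-tB}(-A)^{-\alpha/p}f\|_E=\bigg\|\sum_{j\in\mathbb Z^n}\psi_t(j\cdot l)\widehat\Phi(j)e^{ij\cdot\omega}\bigg\|_q.
\]
Multiplying by $e^{-i\omega_k}$ and integrating in $\omega_k,\dots,\omega_n$ does not increase the norm. This operation retains only frequencies with $j_k=1$ and $j_{k+1}=\dots=j_n=0$, and these come from the $k$th summand of $\Phi$. The last norm is therefore at least
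\begin{equation}\label{eq:lower}
|\widehat\varphi(1)|\,\bigg\|\sum_{j\in\mathbb Z^{k-1}}\psi_t(l_k+j_1l_1+\dots+j_{k-1}l_{k-1})\,\widehat{u_k}(j)e^{ij\cdot\omega}\bigg\|_q.
\end{equation}
This sum is finite and does not involve $l_{k+1},\dots,l_n$. For each fixed $m\in\mathbb Z$,
\[
\lim_{s\to\infty}s^{\alpha/p}\psi_{\tau s^\alpha}(s+m)=e^{-\tau}e^{i\pi\alpha/(2p)}\qquad\text{uniformly in }1\leq\tau\leq2,
\]
where $s$ runs through the integers. We can thus choose $l_1,\dots,l_n$ successively so that the intervals $J_k\coloneqq[l_k^\alpha,2l_k^\alpha]$ are disjoint and \eqref{eq:lower} is at least
\[
\frac{|\widehat\varphi(1)|}{2e^2}\,l_k^{-\alpha/p}\|u_k\|_q,\qquad t\in J_k.
\]
Now \eqref{eq:admE} yields
\begin{equation}\label{eq:trig}
\Big(\frac{|\widehat\varphi(1)|}{2e^2}\Big)^p\sum_{k=1}^n\|u_k\|_q^p\leq K\bigg\|\sum_{k=1}^n\varphi(\omega_k)u_k\bigg\|_q^p.
\end{equation}

\emph{Step 3: Approximation.}
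Both sides of \eqref{eq:trig} are continuous in $\varphi$ and $u_k$ with respect to the $L^q$-norms. Hence \eqref{eq:trig} holds for $\varphi(s)=\operatorname{sgn}\cos s$ and $u_k=v_k(\varphi(\omega_1),\dots,\varphi(\omega_{k-1}))$. The functions $\varphi(\omega_k)$ are independent symmetric signs and $\widehat\varphi(1)=2/\pi$. This proves \eqref{eq:WP}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:banach}]
a) Combine Proposition~\ref{prop:weight}.a) for $w\equiv1$ and $\delta=\alpha/p$ with Lemma~\ref{lem:change}.

b) If $X$ has martingale cotype $p$, then so does $L^p(0,1;X)$ by Fubini's theorem, and a) applies. For the converse, let $\zeta_k$ be the Rademacher functions. For $f\in L^p(0,1;X)$, we have $\mathbb E_kf-\mathbb E_{k-1}f=\zeta_kv_k$ with $v_k$ a function of $\zeta_1,\dots,\zeta_{k-1}$. Since $\|\mathbb E_nf-\mathbb E_0f\|_p\leq2\|f\|_p$, the inequality \eqref{eq:WP} with $q=p$ gives martingale cotype $p$.

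c) Sufficiency follows from a). For necessity, we test \eqref{eq:WP} with $X=\mathbb C$. Taking $v_k=1$ and using Khintchine's inequality, we get $n^{1/p}\lesssim n^{1/2}$, so $p\geq2$. Next let $\Omega_k\coloneqq\{\zeta_1=\dots=\zeta_{k-1}=1\}$ and $v_k\coloneqq2^{(k-1)/q}\mathbf 1_{\Omega_k}$, so that $\|v_k\|_q=1$. The sum on the right of \eqref{eq:WP} is $O(2^{k/q})$ on $\Omega_k\setminus\Omega_{k+1}$ for $k\leq n$, and it is $O(2^{n/q})$ on $\Omega_{n+1}$. Hence $n^{1/p}\lesssim n^{1/q}$, so $p\geq q$. If $q=1$, this sum equals $2^n\mathbf 1_{\Omega_{n+1}}-1$ and has norm at most $2$, which contradicts \eqref{eq:WP} for large $n$.
\end{proof}

\subsection{Example}
Let $\alpha>0$ and $\gamma\geq0$, and let $A$ be the diagonal operator on $\ell^2(\mathbb N)$ with eigenvalues
\[
in-n^{-\alpha}(\log(n+1))^\gamma,\qquad n\in\mathbb N.
\]
Here $M(s)$ is comparable to $s^\alpha(\log s)^{-\gamma}$ for $s\geq2$. Thus \eqref{eq:decay} holds, and $(-A)^{-\alpha/p}$ satisfies the $p$-Weiss condition for every $1\leq p<\infty$. For $p\geq2$, it is $L^p$-infinite-time admissible by Theorem~\ref{thm:main}. For $p<2$, Theorem~\ref{thm:small} shows that it is admissible if and only if $\gamma>1-p/2$. The restriction $p\geq2$ in Theorem~\ref{thm:main} is therefore necessary even for normal semigroups.

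\section{Non-polynomial decay and weighted admissibility}\label{sec:nonpoly}

On Hilbert spaces, \cite[Theorem~4.3]{W} characterizes the rates $t^{-\beta}(\log t)^{-\gamma}$ with $0\leq\beta<1$ and $\gamma\geq0$ by the growth of $\|R(\lambda,A)(-A)^{-\alpha}\|$ as $\re\lambda\to0+$. Proposition~\ref{prop:weight} provides the corresponding statement for orbits, with no upper bound on $\beta$.

\begin{theorem}\label{thm:log}
Suppose that $A$ generates a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on a Banach space $X$ of martingale cotype $q$ and that $0\in\varrho(A)$. Let $\alpha>0$ and $q\leq p<\infty$. Assume either that $\beta>0$ and $\gamma\in\mathbb R$, or that $\beta=0$ and $\gamma>0$. For $t\geq2$, put
\[
w(t)\coloneqq
\begin{cases}
t^{p\beta-1}(\log t)^{p\gamma},&\beta>0,\\
t^{-1}(\log t)^{p\gamma-1},&\beta=0.
\end{cases}
\]
Then the following are equivalent:
\begin{enumerate}[\upshape (i)]
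\item $\|T(t)(-A)^{-\alpha}\|=O(t^{-\beta}(\log t)^{-\gamma})$ as $t\to\infty$.
\item There is $K>0$ such that
\[
\int_2^\infty\|T(t)(-A)^{-\alpha}x\|^p\,w(t)\,dt\leq K\|x\|^p,\qquad x\in X.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Extend $w$ by zero to $(0,2)$. In both cases, $W(t)$ is comparable to $t^{p\beta}(\log t)^{p\gamma}$ for $t\geq2$. Hence $w$ is a doubling weight, and Proposition~\ref{prop:weight}.a) applies with $\delta=\alpha$.
\end{proof}

\section{An endpoint condition for $L^2$-infinite-time admissibility}\label{sec:suff}

We finally turn to general observation operators. An operator $C\in\mathcal L(D(A),Y)$ is \emph{$L^2$-finite-time admissible for $A$} if $\int_0^\tau\|CT(t)x\|^2\,dt\lesssim\|x\|^2$ on $D(A)$ for some, and hence for each, $\tau>0$. The next theorem was proved in \cite[Theorem~5.3]{W} under the stronger assumption that the rate in b) is $O((\log t)^{-\beta})$ with $\beta>1/2$. We keep the Plancherel argument used there, which goes back to \cite{Z05}, and sum over the time scales by means of Theorem~\ref{thm:log}.

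\begin{theorem}\label{thm:suff}
Let $X$ and $Y$ be Hilbert spaces. Suppose that $A$ generates a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on $X$ and that $0\in\varrho(A)$. Let $C\in\mathcal L(D(A),Y)$ and $\alpha>0$ satisfy the following:
\begin{enumerate}[\upshape a)]
\item $C$ is $L^2$-finite-time admissible for $A$;
\item $\|T(t)(-A)^{-\alpha}\|=O((\log t)^{-1/2})$ as $t\to\infty$;
\item $C(-A)^\alpha$ has an extension $C_1\in\mathcal L(D(A),Y)$ satisfying the $2$-Weiss condition for $A$.
\end{enumerate}
Then $C$ is $L^2$-infinite-time admissible for $A$. For every $\alpha>0$, the conclusion fails in general if the exponent $1/2$ in {\upshape b)} is replaced by any $\beta\in(0,1/2)$.
\end{theorem}
\begin{proof}
Let $y\in D(A)$ and $\xi>0$. Two applications of Plancherel's theorem and assumption c) give
\begin{align*}
\int_0^\infty\|te^{-\xi t}C_1T(t)y\|^2\,dt
&=\frac1{2\pi}\int_{\mathbb R}\|C_1R(\xi+i\eta,A)^2y\|^2\,d\eta\\
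&\lesssim\frac1\xi\int_0^\infty e^{-2\xi t}\|T(t)y\|^2\,dt\lesssim\frac{\|y\|^2}{\xi^2}.
\end{align*}
With $\xi=1/\tau$, this implies $\int_\tau^{3\tau}\|C_1T(t)y\|^2\,dt\lesssim\|y\|^2$, uniformly in $\tau>0$.

For $x\in D(A)$, put $z\coloneqq(-A)^{-\alpha}x$, so that $CT(t)x=C_1T(t)z$. Taking $y=T(\tau)z$ and using \eqref{eq:mono}, we obtain
\[
\int_{2\tau}^{4\tau}\|CT(t)x\|^2\,dt\lesssim\|T(\tau)z\|^2\lesssim\int_{\tau/2}^\tau\|T(t)z\|^2\,\frac{dt}{t}.
\]
We sum over $\tau=2^k$, $k\geq2$, and apply Theorem~\ref{thm:log} with $p=2$, $\beta=0$, and $\gamma=1/2$. The result is
\[
\int_8^\infty\|CT(t)x\|^2\,dt\lesssim\int_2^\infty\|T(t)(-A)^{-\alpha}x\|^2\,\frac{dt}{t}\lesssim\|x\|^2.
\]
Assumption a) covers the interval $[0,8]$, and the first assertion follows.

For the second assertion we use a conditional basis, as in \cite{JZ,LM}. Fix $0<\beta<1/2$ and $2\beta<\gamma<1$. Let $H_n$ be the span of $e_j(\theta)\coloneqq e^{ij\theta}$, $1\leq j\leq n$, in $L^2((-\pi,\pi),|\theta|^\gamma d\theta)$. By Babenko's theorem \cite{Bab}, the partial sum projections of $(e_j)$ are bounded uniformly in $n$. The coefficient functionals are therefore uniformly bounded as well. A diagonal operator $e_j\mapsto m_je_j$ on $H_n$ thus has norm
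\begin{equation}\label{eq:BV}
\lesssim|m_n|+\sum_{j=1}^{n-1}|m_{j+1}-m_j|\lesssim\sum_{j=1}^n|m_j|,
\end{equation}
by summation by parts. The vector $x_n\coloneqq e_1+\dots+e_n\in H_n$ satisfies $|x_n(\theta)|\leq\min\{n,\pi/|\theta|\}$, and hence $\|x_n\|^2\lesssim n^{1-\gamma}$.

Let $X=Y$ be the Hilbert direct sum of the spaces $H_n$. On $H_n$, define
\[
Ae_j\coloneqq(in^{\beta/\alpha}-2^{-j})e_j,\qquad C_1e_j\coloneqq2^{-j/2}e_j.
\]
By \eqref{eq:BV}, we have the following estimates on $H_n$, uniformly in $n$:
\begin{gather*}
\|e^{tA}\|\lesssim e^{-t2^{-n}},\qquad\|A^{-1}\|\lesssim1,\qquad\|(-A)^{-\alpha}\|\lesssim n^{-\beta},\\
\|C_1e^{tA}\|\lesssim\sum_{j=1}^\infty2^{-j/2}e^{-t2^{-j}}\lesssim\min\{1,t^{-1/2}\}.
\end{gather*}
The direct sum $A$ therefore generates a bounded $C_0$-semigroup with $0\in\varrho(A)$. Distinguishing the cases $2^n\geq\sqrt t$ and $2^n<\sqrt t$, we find
\[
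N_\alpha(t)\lesssim\sup_{n\in\mathbb N}n^{-\beta}e^{-t2^{-n}}=O((\log t)^{-\beta}).
\]
The operator $C_1$ is bounded, and taking Laplace transforms shows that it satisfies the $2$-Weiss condition. Hence $C\coloneqq C_1(-A)^{-\alpha}\in\mathcal L(X)$ satisfies a) and c).

For $1\leq j\leq n$ and $2^j\leq t\leq2^{j+1}$, the $j$th coefficient of $CT(t)x_n$ has modulus at least $2^{-\alpha}e^{-2}2^{-j/2}n^{-\beta}$. Consequently,
\[
\int_0^\infty\|CT(t)x_n\|^2\,dt\gtrsim n^{1-2\beta}\gtrsim n^{\gamma-2\beta}\|x_n\|^2.
\]
Since $\gamma>2\beta$, the operator $C$ is not $L^2$-infinite-time admissible for $A$.
\end{proof}

\end{document}
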